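\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\conv}{\rightsquigarrow}

\title{A short proof that wide multitask neural networks converge to multitask Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karthikeyan K, Bharti and Rai identified the infinite-width limit of a multitask Bayesian neural network as a multitask Gaussian Process (GP). In this work, we give a short, self-contained proof of their theorem for single-layer, deep and adaptive networks. The step from one layer to the next is an exact formula followed by dominated convergence. It needs no central limit theorem, concentration bound, truncation, coupling or matrix square root. The idea is to carry the null space of the kernel through the induction. Each hidden unit then has a conditional density on a fixed subspace, and the earlier layers enter only through this density. As a result, the activation only has to be measurable and square integrable, the kernel matrices may be singular, the widths may grow at arbitrary relative rates, and the finite-dimensional distributions converge in total variation.
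\end{abstract}

\section{Introduction}

Multitask learning fits several related tasks together, so that the data of one task can inform the others~\cite{caruana}. A multitask neural network (NN) usually does this with common hidden layers and a separate output layer for each task. A multitask Gaussian Process (MTGP) does it with a kernel on pairs of inputs and tasks~\cite{bonilla,alvarez}.

Karthikeyan K, Bharti and Rai~\cite{kbr} connected the two models. Their main result is that a multitask Bayesian NN (BNN) with $L$ infinitely wide hidden layers is an MTGP with kernel
\begin{align}\label{eq:main}
K^L_{tt'}(x,x') = B_{tt'}+\Omega_{tt'}\,E_{z\sim\mathcal{GP}(0,K^{L-1})}\big[h_L(z(x))\,h_L(z(x'))\big].
\end{align}
Here $B$ and $\Omega$ are the covariances across tasks of the output biases and the rescaled output weights, $h_L$ is the last activation, and $K^{L-1}$ is the usual single-task kernel. They obtain more general coregionalization kernels from an adaptive architecture.

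For one hidden layer, their proof applies the central limit theorem (CLT) under a second moment assumption. For deep networks, it treats the last hidden units as independent. This is not true at finite width (see~\cite{long}), so a further argument is needed. The complete proofs that we know, reviewed in Section~\ref{sec:prior}, supply it in several stages and under stronger assumptions on the activation. Our contributions are the following.

\begin{itemize}
\item We reduce the passage through a layer to one identity, equation~\eqref{eq:key}, and dominated convergence. The whole argument is contained in three short claims.
\item We keep the second moment assumption of~\cite{kbr} at every depth, and strengthen the conclusion from convergence in distribution to convergence in total variation.
\item We cover both ways of taking the limit. If the widths grow one after another, second moments always suffice. If they grow together, second moments suffice when the layers share an activation. For layer-dependent activations the joint limit needs a slight margin of integrability, and we show by example that it cannot be omitted.
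\end{itemize}

\section{Notations}\label{sec:notation}

Let there be $T$ tasks, and let $f_t(x)$ be the output of the network for task $t$ at input $x\in\R^d$. Throughout, we fix inputs $x_1,\dots,x_s$ and tasks $t_1,\dots,t_s$, with repetitions allowed, and write
\[
F=\big(f_{t_1}(x_1),\dots,f_{t_s}(x_s)\big)\in\R^s .
\]
A kernel and its $s\times s$ matrix on these points share one symbol. We say that the network \emph{converges to the MTGP with kernel $K$} if, for every such choice of points,
\[
d_{TV}\big(F,\cN(0,K)\big)=\sup_S\big|P(F\in S)-\cN(0,K)(S)\big|\longrightarrow 0 .
\]
This implies the convergence in distribution asserted in~\cite{kbr}. Unless stated otherwise, limits are taken along an arbitrary sequence of networks in which every hidden width tends to infinity. All functions are Borel measurable. We abbreviate symmetric positive semidefinite to PSD, and write $M\preceq M'$ if $M'-M$ is PSD.

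We use one fact about Gaussian densities. Given a PSD matrix $K$ and a number $c>1$, put
\[
V=\operatorname{range}K,\qquad r=\dim V,\qquad \cA=\{M: K/c\preceq M\preceq cK\}.
\]
Every $M\in\cA$ has range $V$, so $\cN(0,M)$ has a positive density $p_M$ with respect to Lebesgue measure on $V$ (the unit mass, if $r=0$). With determinants and inverses taken on $V$, we have $\det M\ge c^{-2r}\det(cK)$ and $M^{-1}\succeq(cK)^{-1}$. Hence
\begin{align}\label{eq:density}
p_M(z)=\det(2\pi M)^{-1/2}e^{-z^\top M^{-1}z/2}\ \le\ c^{\,r}p_{cK}(z),\qquad M\in\cA,\ z\in V.
\end{align}
The formula also shows that $p_M(z)\to p_K(z)$ as $M\to K$ in $\cA$.

\section{Neural Networks and Gaussian Processes}\label{sec:prior}

In this section, we review the existing proofs and say which ideas we take from them.

\subsection{Single-Layer Networks}
Neal~\cite{neal} obtained the GP limit of a single-layer network by applying the CLT to its independent hidden units. The single-layer and adaptive results of~\cite{kbr} follow this route with correlated output weights.

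\subsection{Deep Networks}
Lee et al.~\cite{lee} derived the deep kernel by sending the widths to infinity in turn, and Matthews et al.~\cite{matthews} let them grow together. Table~\ref{tbl:proofs} lists the main proofs of the joint limit. Several of these works also obtain results that we do not attempt, such as rates, other architectures, non-Gaussian hidden weights, or convergence in function space.

\begin{table}[htbp]
\centering
\caption{Proofs of the finite-dimensional GP limit for deep networks}
\label{tbl:proofs}
\small
\begin{tabularx}{\textwidth}{l >{\raggedright\arraybackslash}p{0.26\textwidth} >{\raggedright\arraybackslash}X}
\toprule
\textbf{Proof} & \textbf{Activation} & \textbf{Main tools}\\
\midrule
Matthews et al.~\cite{matthews} & continuous, linear growth & exchangeable CLT, eighth moment bounds\\
Yang~\cite{yang} & measurable, at most $Ce^{C|z|^{2-\epsilon}}$ & master theorem for tensor programs\\
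Bracale et al.~\cite{bracale} & continuous, polynomial growth & characteristic functions, exchangeability, moment bounds\\
Hanin~\cite{hanin} & absolutely continuous, derivative of polynomial growth & variance bounds for layer averages, matrix square roots, Skorokhod representation\\
Basteri, Trevisan~\cite{basteri} & Lipschitz & Wasserstein couplings, perturbation of matrix square roots\\
Bassetti, De Palma~\cite{bassetti} & continuous, polynomial growth & Rosenthal's inequality, Lyapunov CLT, law of large numbers for exchangeable arrays\\
\midrule
This paper & measurable, square integrable & identity~\eqref{eq:key}, bound~\eqref{eq:density}, dominated convergence\\
\bottomrule
\end{tabularx}
\end{table}

The most direct known route starts from the fact that each layer is exactly Gaussian given the previous one, and follows the random covariance matrix $Q$ through the network~\cite{daniely,lee,novak,hanin}. We start from the same fact. That route then has two separate tasks. It must show that the next covariance concentrates around its conditional mean, which is usually done with fourth or higher moments of the activation $h$. It must also show that this mean is continuous in $Q$. This is usually done by writing a hidden unit as $h(Q^{1/2}G)$ with $G$ standard Gaussian, and using the regularity of $h$. Neither the moments nor the regularity are available under the assumption of~\cite{kbr}. We put $Q$ in the density instead of inside $h$, and both tasks reduce to the limit of a single integral.

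The other ingredients also have precedents. Identity~\eqref{eq:key} is the classical transform proof of Khinchin's law of large numbers. Formulas of this kind were used for networks in~\cite{favaro,bracale,jung}, together with exchangeability and uniform integrability arguments. The persistence of null vectors at finite width is a simple case of Yang's rank stability~\cite{yang}. Long and Sedghi~\cite{long} handled measurable activations at a single input by truncating and comparing one-dimensional Gaussians. Total variation bounds are known under additional regularity or nondegeneracy assumptions~\cite{fhmnp,celli}. What we add is the combination in Claim~\ref{cl:deep}, which makes the intermediate estimates of these proofs unnecessary.

\section{Single-Layer Multitask Bayesian NN as Multitask GP}\label{sec:single}

In this section, we treat one hidden layer, in a form that we reuse for the other two architectures.

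\subsection{Priors}
The network with $N$ hidden units computes
\[
f_t(x)=b_t+\sum_{j=1}^N v_j^t\,h(x,U_j),\qquad (b_t)_t\sim\cN(0,B),\quad (v_j^t)_t\sim\cN(0,\Omega/N),\quad U_j\sim\mu .
\]
Here $B$ and $\Omega$ are $T\times T$ PSD matrices, $\mu$ is any probability law, and $b,v_1,\dots,v_N,U_1,\dots,U_N$ are independent.

\begin{theorem}\label{thm:single}
If $E[h(x,U_1)^2]<\infty$ for all $x$, then the network converges to the MTGP with kernel
\[
K_{tt'}(x,x')=B_{tt'}+\Omega_{tt'}E[h(x,U_1)h(x',U_1)].
\]
\end{theorem}

\subsection{Single-Layer Multitask BNN Converges to MTGP}
Let $Q$ be a random $s\times s$ PSD matrix that depends on the widths, and let $K$ be a fixed PSD matrix. We write $Q\conv K$ if, for every $\xi\in\R^s$,
\begin{itemize}
\item[(a)] $E[e^{-\xi^\top Q\xi}]\to e^{-\xi^\top K\xi}$, and
\item[(b)] $P(\xi^\top Q\xi=0)\to1$ if $\xi^\top K\xi=0$.
\end{itemize}
If $F$ has law $\cN(0,Q)$ given $Q$, then (a) says exactly that the characteristic function of $F$ tends to that of $\cN(0,K)$. Condition (b) is the only extra information that the induction carries.

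\begin{claim}[Gaussian mixtures]\label{cl:mix}
Let $Q\conv K$ and $c>1$. Then $Q\to K$ in probability and $P(Q\in\cA)\to1$. If $F$ has law $\cN(0,Q)$ given $Q$, then $d_{TV}(F,\cN(0,K))\to0$.
\end{claim}

\begin{proof}
Expanding the square and using (a) at $\xi$ and $\sqrt2\,\xi$ gives $E[(e^{-\xi^\top Q\xi}-e^{-\xi^\top K\xi})^2]\to0$. So $\xi^\top Q\xi\to\xi^\top K\xi$ in probability for each $\xi$, and $Q\to K$ in probability by polarization. By (b), applied to a basis of $\ker K$, the matrix $Q$ vanishes on $\ker K$ with probability tending to one. Since $K$ is positive definite on $V=(\ker K)^\perp$, it follows that $P(Q\in\cA)\to1$.

By \eqref{eq:density} and dominated convergence, $\int_V|p_M-p_K|\to0$ as $M\to K$ in $\cA$. Thus the bounded variable $d_{TV}(\cN(0,Q),\cN(0,K))$ tends to zero in probability. Its expectation is an upper bound for $d_{TV}(F,\cN(0,K))$.
\end{proof}

We now state the identity behind the proof. Let $\Phi$ be a function whose values are $s\times s$ PSD matrices. For a fixed $\xi$, put
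\[
q=\xi^\top\Phi\,\xi,\qquad q_N=N(1-e^{-q/N}),\qquad\text{so that}\quad 0\le q_N\le q\quad\text{and}\quad q_N\to q .
\]
If $Z_1,\dots,Z_N$ are i.i.d.\ with law $\mu$ and $Q'=\frac1N\sum_j\Phi(Z_j)$, then by independence
\begin{align}\label{eq:key}
E\big[e^{-\xi^\top Q'\xi}\big]=\Big(\int e^{-q/N}d\mu\Big)^N=\Big(1-\frac1N\int q_N\,d\mu\Big)^N .
\end{align}
Recall that $(1-a_N/N)^N\to e^{-a}$ whenever $a_N\to a$.

\begin{claim}[Independent units]\label{cl:iid}
If $\mu$ is fixed and $\Phi$ is $\mu$-integrable, then $Q'\conv K':=\int\Phi\,d\mu$.
\end{claim}

\begin{proof}
By dominated convergence $\int q_N\,d\mu\to\int q\,d\mu=\xi^\top K'\xi$, so \eqref{eq:key} gives (a). If $\xi^\top K'\xi=0$, then $q=0$ $\mu$-almost everywhere, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Given the $U_j$, the vector $F$ is linear in the Gaussian variables $b$ and $v$. Its conditional law is therefore $\cN\big(0,\frac1N\sum_j\Phi(U_j)\big)$, where
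\[
\Phi(u)_{\alpha\beta}=B_{t_\alpha t_\beta}+\Omega_{t_\alpha t_\beta}\,h(x_\alpha,u)h(x_\beta,u).
\]
The matrix $\Phi(u)$ is PSD, since it is the conditional covariance when $N=1$. It is integrable by the Cauchy--Schwarz inequality. Apply Claim~\ref{cl:iid} and then Claim~\ref{cl:mix}.
\end{proof}

\subsection{The Single-Layer Kernel}
The bias prior in~\cite{kbr} has $B=C\Omega$ for a constant $C$. The kernel is then $\Omega_{tt'}\big(C+E[h(x,U_1)h(x',U_1)]\big)$. This product of a task kernel and an input kernel is the Intrinsic Coregionalization Model (ICM) kernel found there.

\section{Deep Multitask Bayesian NN as Multitask GP}\label{sec:deep}

In this section, we prove the main theorem. The only change from Claim~\ref{cl:iid} is that the law $\mu$ is now random.

\subsection{Priors and Kernel}
The network has hidden widths $N_1,\dots,N_L$ and activations $h_1,\dots,h_L:\R\to\R$. It computes
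\begin{align*}
z_i^0(x)&=b_i^0+U_i^0\cdot x, & U_i^0&\sim\cN(0,\omega^2I_d),\\
z_i^l(x)&=b_i^l+\sum_{j=1}^{N_l}U_{ij}^l\,h_l\big(z_j^{l-1}(x)\big), & U_{ij}^l&\sim\cN(0,\omega^2/N_l)\qquad(1\le l<L),\\
f_t(x)&=b_t+\sum_{j=1}^{N_L}v_j^t\,h_L\big(z_j^{L-1}(x)\big), & (v_j^t)_t&\sim\cN(0,\Omega/N_L),
\end{align*}
with $b_i^l\sim\cN(0,\sigma_b^2)$ and $(b_t)_t\sim\cN(0,B)$. All these draws are independent, $\omega>0$ and $\sigma_b\ge0$. The hidden weights are Gaussian, as the kernel recursion of~\cite{kbr} presupposes. That recursion starts from $K^0(x,x')=\sigma_b^2+\omega^2x\cdot x'$, continues with
\[
K^l(x,x')=\sigma_b^2+\omega^2E_{z\sim\mathcal{GP}(0,K^{l-1})}\big[h_l(z(x))\,h_l(z(x'))\big]\qquad(1\le l<L),
\]
and ends with the multitask kernel $K^L$ of \eqref{eq:main}. Consider the condition
\begin{align}\label{eq:moment}
\int h_l(z)^2\;\cN\big(0,\,cK^{l-1}(x,x)\big)(dz)<\infty .
\end{align}
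For $c=1$, this is the second moment condition under which the kernels are defined.

\begin{theorem}\label{thm:deep}
Assume \eqref{eq:moment} with $c=1$ for all $l$ and all $x\in\R^d$. The network converges to the MTGP with kernel \eqref{eq:main} in each of the following cases.
\begin{itemize}
\item[(i)] The widths tend to infinity in any manner, and for each $l\ge2$ and each $x$, condition \eqref{eq:moment} holds with some $c>1$. The latter is automatic if all layers have the same activation.
\item[(ii)] The widths tend to infinity in turn: first $N_1$, then $N_2$, and so on.
\end{itemize}
\end{theorem}

To see why the condition in (i) is automatic, note that $\cN(0,\sigma^2)\le(\tau/\sigma)\,\cN(0,\tau^2)$ for $0<\sigma\le\tau$. Square integrability therefore passes from any variance to all smaller ones. Since $K^0(x,x)$ is unbounded in $x$, the assumption makes $h_1$ square integrable at every variance. The condition in (i) also holds for any mixture of bounded, ReLU, polynomial or exponential activations.

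\subsection{Deep Multitask BNN Converges to MTGP}

\begin{claim}[One more layer]\label{cl:deep}
Let $Q\conv K$. Given $Q$, let $Z_1,\dots,Z_N$ be i.i.d.\ with law $\cN(0,Q)$, where $N\to\infty$. Let $\Phi$ be PSD-valued and integrable under $\cN(0,cK)$ for some $c>1$. Then
\[
Q':=\frac1N\sum_{j=1}^N\Phi(Z_j)\ \conv\ K':=\int\Phi\,d\cN(0,K).
\]
\end{claim}

\begin{proof}
Fix $\xi$, and define $q$ and $q_N$ as before. For $M\in\cA$, identity \eqref{eq:key} reads
\begin{align}\label{eq:cond}
E\big[e^{-\xi^\top Q'\xi}\,\big|\,Q=M\big]=\Big(1-\frac1N\int_V q_N\,p_M\Big)^N .
\end{align}
Let $N\to\infty$ and $M\to K$ in $\cA$, at any relative rate. The integrand tends pointwise to $q\,p_K$, and by \eqref{eq:density} it is at most the integrable function $c^{\,r}q\,p_{cK}$. By dominated convergence, \eqref{eq:cond} tends to $e^{-\xi^\top K'\xi}$. By Claim~\ref{cl:mix}, the bounded variable $E[e^{-\xi^\top Q'\xi}\mid Q]$ therefore has this limit in probability. Taking expectations gives (a).

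If $\xi^\top K'\xi=\int_V q\,p_K=0$, then $q=0$ almost everywhere on $V$. So $\xi^\top Q'\xi=0$ almost surely on the event $\{Q\in\cA\}$, whose probability tends to one. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Put $Z_j^l=(z_j^l(x_1),\dots,z_j^l(x_s))$ and $Q^l=\frac1{N_l}\sum_j\Phi^l(Z_j^{l-1})$, with the PSD-valued functions
\[
\Phi^l(z)_{\alpha\beta}=\sigma_b^2+\omega^2h_l(z_\alpha)h_l(z_\beta)\quad(l<L),\qquad
\Phi^L(z)_{\alpha\beta}=B_{t_\alpha t_\beta}+\Omega_{t_\alpha t_\beta}h_L(z_\alpha)h_L(z_\beta).
\]
By definition $K^l=\int\Phi^l\,d\cN(0,K^{l-1})$. Each layer is linear in its own Gaussian parameters. Hence the $Z_j^0$ are i.i.d.\ $\cN(0,K^0)$ and, given the earlier layers, the $Z_j^l$ are i.i.d.\ $\cN(0,Q^l)$ and $F$ is $\cN(0,Q^L)$.

(i) Take the smallest of the finitely many constants $c>1$ for the layers $l\ge2$ and the inputs $x_\alpha$. By the Cauchy--Schwarz inequality, $\Phi^l$ is integrable under $\cN(0,cK^{l-1})$ for $l\ge2$. Claim~\ref{cl:iid} gives $Q^1\conv K^1$. Claim~\ref{cl:deep} then gives $Q^l\conv K^l$ for $l=2,\dots,L$, and Claim~\ref{cl:mix} completes the proof.

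(ii) We show that $\limsup_{N_L}\cdots\limsup_{N_1}d_{TV}(F,\cN(0,K^L))=0$ by induction on $L$. The case $L=1$ is Theorem~\ref{thm:single}. For fixed $N_L$, the vectors $Z_1^{L-1},\dots,Z_{N_L}^{L-1}$ are the outputs of a network of depth $L-1$ with $N_L$ tasks, $B=\sigma_b^2I$ and $\Omega=\omega^2I$. By induction, they converge jointly in total variation to independent $\cN(0,K^{L-1})$ vectors. Applying the output layer cannot increase $d_{TV}$, so we may replace them by these independent vectors. Now let $N_L\to\infty$ and use Claims~\ref{cl:iid} and~\ref{cl:mix}.
\end{proof}

\section{Adaptive Multitask Bayesian Neural Networks}\label{sec:adaptive}

In this section, we show that the adaptive architecture of~\cite{kbr} needs no new argument.

\subsection{Architecture and Priors}
There are $\mathcal K$ single-layer basis networks, and the output is
\[
f_t(x)=\sum_{m=1}^{\mathcal K}\sum_{j=1}^N v_{jt}^m\,h^{(m)}(x,U_j^m).
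\]
The tuples $U_j=(U_j^1,\dots,U_j^{\mathcal K})$ are i.i.d. The output weights are independent of them, centered and jointly Gaussian. The covariance of $v_{it}^m$ and $v_{jt'}^n$ is $\Omega^{mn}_{tt'}/N$ if $i=j$, and zero otherwise.

\subsection{Adaptive Multitask BNN Converges to MTGP}
\begin{theorem}\label{thm:adaptive}
If $E[h^{(m)}(x,U_1^m)^2]<\infty$ for all $m$ and $x$, then the network converges to the MTGP with kernel
\[
K_{tt'}(x,x')=\sum_{m,n=1}^{\mathcal K}\Omega^{mn}_{tt'}\,E\big[h^{(m)}(x,U_1^m)\,h^{(n)}(x',U_1^n)\big].
\]
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:single} with $\Phi(u)_{\alpha\beta}=\sum_{m,n}\Omega^{mn}_{t_\alpha t_\beta}h^{(m)}(x_\alpha,u^m)h^{(n)}(x_\beta,u^n)$.
\end{proof}

This is the Cross-Coregionalization (CC) kernel of~\cite{kbr}. When $\Omega^{mn}=0$ for $m\ne n$, it is the Linear Model of Coregionalization (LMC) kernel.

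\section{Some Observations}
The proofs above do not depend on the following remarks.

\paragraph{Information sharing.}
Let $F$ include both training and test points. Let $\ell\ge0$ be a bounded likelihood with $\int\ell\,d\cN(0,K)>0$, for example a Gaussian likelihood. Uniformly in $S$,
\[
\Big|E[\ell(F)\mathbf 1_S(F)]-\int_S\ell\,d\cN(0,K)\Big|\le\|\ell\|_\infty\,d_{TV}(F,\cN(0,K)).
\]
After normalizing, the posterior of $F$ converges in total variation to the MTGP posterior (compare~\cite{hron}). If $B$ and $\Omega$ are diagonal and $\ell$ factorizes over tasks, then so does the limiting posterior. This recovers the conclusion of~\cite{kbr} that, with fixed hyperparameters, infinitely wide shared layers do not by themselves transfer information between tasks.

\paragraph{The output weights need not be jointly Gaussian.}
The CLT argument of~\cite{kbr} uses only that the vectors $w_j=\sqrt N\,v_j$ are i.i.d.\ with a fixed centered law of covariance $\Omega$, where $N$ is the last width. Our proof gives convergence in distribution in this generality too. Write
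\[
\xi\cdot F=\sum_\alpha\xi_\alpha b_{t_\alpha}+\frac1{\sqrt N}\sum_jw_j\cdot\eta(Z_j^{L-1}),\qquad \eta(z)_t=\sum_{\alpha:\,t_\alpha=t}\xi_\alpha h_L(z_\alpha).
\]
The first sum is Gaussian and independent of the second. Redefine $q=\frac12\eta^\top\Omega\eta$ and $q_N(z)=N\big(1-E[e^{\mathrm i\,w_1\cdot\eta(z)/\sqrt N}]\big)$. The second-order expansion of a characteristic function gives $|q_N|\le q$ and $q_N\to q$. Given $Q^{L-1}=M\in\cA$, the characteristic function at $1$ of the second sum is the right side of \eqref{eq:cond}. The same dominated convergence shows that $E[e^{\mathrm i\,\xi\cdot F}]\to e^{-\xi^\top K^L\xi/2}$, and L\'evy's continuity theorem applies. In Theorems~\ref{thm:single}, \ref{thm:deep}(ii) and~\ref{thm:adaptive}, the fixed law of the independent units takes the place of $p_M$.

\paragraph{The margin in Theorem~\ref{thm:deep}(i) cannot be omitted.}
Take $L=2$, one task and one input, with $B=0$, $\Omega=\omega=1$ and $\sigma_b^2=\frac12$. Let
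\[
h_1(z)=\mathbf 1_{\{z>0\}},\qquad h_2(z)=e^{z^2/4}/\sqrt{1+z^2}.
\]
Then $K^1(x,x)=1$. The function $h_2$ is square integrable at variance $1$, so the kernels are finite, but it is not square integrable at any larger variance. For odd $N_1$, the variable $Q^1=\frac12+\mathrm{Binomial}(N_1,\frac12)/N_1$ exceeds $1$ with probability $\frac12$. On this event, the conditional variance of $f(x)$ is an average of $N_2$ conditionally i.i.d.\ nonnegative terms of infinite mean, so it tends to infinity with $N_2$. We can therefore choose $N_2\ge N_1$ such that $P(|f(x)|>N_1)\ge\frac13$. Along these widths the output has no limit in distribution.

\section{Conclusion and Future Work}
We have derived the single-layer, deep and adaptive multitask GP limits of~\cite{kbr} from one identity. Once the null space of the kernel is part of the induction, an additional layer only changes the density in one integral, and dominated convergence handles that change.

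The density bound \eqref{eq:density} relies on Gaussian hidden weights. It would be interesting to find an equally short argument for the non-Gaussian hidden weights of~\cite{hanin,bassetti}, and for architectures that reuse weights across layers~\cite{yang}.

\end{document}
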